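# Sharp Scaling of Data Repetition in One-Hot Regression: The Optimal Count up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a limited dataset helps a model until it begins to fit noise. Li et al. (2026) analyze this trade-off in one-hot linear regression with $D$ tokens, $N$ parameters, frequency exponent $\alpha$ and source exponent $\beta$. They prove that the optimal repetition count is $\Theta(D^{\alpha/\beta})$ when $\beta>\alpha$, the noise level is fixed, and $D/N$ converges. In the same model, we determine this count up to an *additive* constant, for all $\alpha,\beta>1$ and uniformly in the noise level. We then describe its asymptotics when data size, model size and noise vary independently. For $\beta>\alpha$, the count first rises and then falls with model size. We locate the peak at an explicit multiple of $D^{1/\beta}$, whereas the earlier threshold was of order $D^{1/(\beta-\alpha)}$. For $\beta<\alpha$, there is a critical size at which one extra parameter multiplies the count by a factor of order $\log D$. The results also give an asymptotically exact rule for transferring the count from a small model to a large one.

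## 1 Introduction

High-quality pretraining data is scarce, so it is often repeated. A few repetitions can be nearly as useful as fresh data [10], while too many cause overfitting. The best number depends on model size, and the direction of this dependence changes with what is held fixed [2, 8, 14].

Li et al. [8] explain these trends with a one-hot regression problem in which every gradient step is one pass over the data. Their main result, Theorem 4.4 of [8], states that the optimal number of passes is
$$r^*=\Theta(D^{\alpha/\beta})\qquad\text{if }\beta>\alpha,\quad \sigma^2\text{ is fixed},\quad D/N\to C_0\in(0,\infty),$$
where $\sigma^2$ is the noise variance. They also find the small-noise limit at fixed $D,N$ (their Theorem 4.2). For $\beta>\alpha$, they show that $r^*$ is non-increasing in $N$ beyond a threshold of order $(D/\sigma^2)^{1/(\beta-\alpha)}$ (their Theorem 4.3).

An order of growth, however, does not select a repetition count, and [8] leaves a quantitative rule for predicting it from small models as a future direction. Their main theorem also excludes $\beta\le\alpha$, which includes the isotropic prior. We resolve these questions within their model.

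- **At a fixed tokens-per-parameter ratio (TPP), one scalar equation gives $r^*$ to within a bounded number of steps.** The bound does not depend on the data size or the noise level. The count grows as $D^{\alpha/\beta}$, $D$ or $D\log D$ when $\beta$ is above, equal to or below $\alpha$, with explicit constants.

- **Two statistics of the rarest represented unit govern every joint limit.** They are its expected number of occurrences and its signal-to-noise ratio. No relation between $D$ and $N$ is needed.

- **As a function of model size, the count peaks when $\beta>\alpha$ and jumps when $\beta<\alpha$.** We find both critical sizes, including their leading constants.

It follows that, in this model, a count tuned on a sufficiently large proxy is safe for a larger target and can be rescaled to the target's optimum.

## 2 Related Work

**Data Repetition in Solvable Models.** Yan et al. [15] study multi-epoch SGD, including a noiseless one-hot Zipf model, and show that larger datasets support more reuse. Yang et al. [16] derive stopping laws for ensembles of Gaussian random-feature models. The closest work is [8]. From it we take the model, the risk decomposition, the split of one step into a benefit and a cost, and the method of comparing minimizers at consecutive model sizes. We know of no earlier sharpening of its stopping-time theorems.

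**Early Stopping under Power Laws.** Order-optimal stopping rules for kernel regression are classical [11]. Velikanov et al. [13], Y. Li et al. [9] and Cheng [3] obtain precise risk approximations for spectral algorithms under other assumptions on the design. The leading constant in our Corollary 4.2(a) is the one predicted by minimizing the population bias–variance formula of [9, 13]. A leading-order risk formula, however, does not locate the minimizer to within $O(1)$ steps. That formula also ignores the fluctuations of the sample counts, which drive our results for $\beta\le\alpha$. We handle these with Poisson approximation and gamma integrals, standard tools for occupancy problems [4, 7] that Hutter [6] applied to learning curves.

**Model Size and Multiple Minima.** Shen et al. [12] show that the dependence of the stopping time on model size has two regimes in Gaussian linear models. Heckel and Yilmaz [5] explain multiple minima of a risk curve by components that are learned at different speeds. Our jump is a case of that mechanism, with the different speeds arising from random counts. Boncoraglio and Zdeborová [1] find a different transition, between finite and infinite optimal stopping times in kernel classification.

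## 3 Setup

We use the model of [8]. Fix $\alpha,\beta>1$ and $0<\eta<1$. An input equals the basis vector $e_k$, called knowledge unit $k$, with probability $p_k=c_\alpha k^{-\alpha}$, where $c_\alpha=1/\zeta(\alpha)$. The target $\theta^*$ is drawn from a prior with $\mathbb E[p_k(\theta_k^*)^2]=k^{-\beta}$. The training set consists of $D$ independent inputs $\mathbf x_i$, with labels $y_i$ equal to $\langle\mathbf x_i,\theta^*\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise.

A model of size $N$ sees the first $N$ coordinates $\mathbf S_N\mathbf x$. It starts at zero and runs gradient descent with step size $\eta$ on $\frac1{2D}\sum_i(\langle\mathbf S_N\mathbf x_i,\theta\rangle-y_i)^2$. Its expected excess risk after $r$ steps is
$$\mathcal R(r)=\tfrac12\,\mathbb E\big(\langle\mathbf S_N\mathbf x,\theta_r\rangle-\langle\mathbf x,\theta^*\rangle\big)^2 .$$
The optimal repetition count $r^*=r^*(D,N)$ is the smallest minimizer of $\mathcal R$ over integers $r\ge0$.

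Let $M_k\sim\mathrm{Bin}(D,p_k)$ count the occurrences of unit $k$, and put $a_m=1-\eta m/D$. If $M_k=m\ge1$, coordinate $k\le N$ of $\theta_r$ is $1-a_m^r$ times the mean of its $m$ labels. This gives the decomposition of [8]:
$$2\mathcal R(r)=\sum_{k>N}k^{-\beta}+\sum_{k\le N}k^{-\beta}\,\mathbb E\,a_{M_k}^{2r}+\sigma^2\sum_{k\le N}p_k\,\mathbb E\Big[\mathbf 1_{\{M_k>0\}}\frac{(1-a_{M_k}^r)^2}{M_k}\Big].\tag{1}$$

Set $\gamma=\beta/\alpha$ and $\kappa=1-1/\alpha$, so that $\kappa+\gamma>1$. Define
$$\lambda=Dp_N,\qquad \rho=\frac{DN^{-\beta}}{\sigma^2},\qquad \omega=\frac{\rho}{\lambda^\gamma}=\frac{D^{1-\gamma}}{c_\alpha^\gamma\sigma^2},\qquad z_r=\Big(1-\frac\eta D\Big)^r .$$
Here $\lambda$ is the expected count of unit $N$ and $\rho$ is its signal-to-noise ratio. The number $z_r$ is the fraction of the label that remains unfitted for a unit seen once.

The results are stated through the incomplete gamma integral $Q_q(x)=\int_1^\infty y^{q-1}e^{-xy}\,dy$. For $0<z<1$, let
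$$A_\lambda(z)=Q_\kappa\big(\lambda(1-z)\big)-Q_\kappa\big(\lambda(1-z^2)\big),\qquad B_\lambda(z)=z^2Q_{\kappa+\gamma}\big(\lambda(1-z^2)\big),\qquad H_\lambda=\frac{A_\lambda}{B_\lambda}.$$
Two limiting forms of $H_\lambda$ are
$$\Psi(z)=\frac{\Gamma(\kappa)}{\Gamma(\kappa+\gamma)}\cdot\frac{(1-z^2)^\gamma\big((1+z)^\kappa-1\big)}{z^2},\qquad h(x)=\frac{Q_\kappa(x)-Q_\kappa(2x)}{Q_{\kappa+\gamma}(2x)}.$$
By Lemma A.4, $t\mapsto\Psi(e^{-t})$ and $h$ are increasing bijections of $(0,\infty)$. We define $T(\omega)$ by $\Psi(e^{-T(\omega)})=\omega$. We write $f\sim g$ when $f/g\to1$, and $f\asymp g$ when $f=\Theta(g)$.

## 4 Analysis of the Optimal Repetition Count

We begin with the range $\lambda\le1$, which contains fixed-TPP scaling for large $D$. We then remove the restriction on model size.

### 4.1 Optimal Repetition Counts at Fixed TPP

**Theorem 4.1 (Stopping time up to an additive constant).** *There is a constant $C=C(\alpha,\beta,\eta)$ such that the following holds for all $\sigma>0$ and all $D,N\ge1$ with $\lambda\le1$. The equation*
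$$H_\lambda(z_{\hat r})=\rho$$
*has a unique real solution $\hat r>0$. With $\Delta=C(1+\lambda D/N)$,*
$$\mathcal R(r+1)<\mathcal R(r)\quad\text{for }0\le r\le\hat r-\Delta,\qquad\quad \mathcal R(r+1)>\mathcal R(r)\quad\text{for }r\ge\hat r+\Delta .$$
*In particular, $|r^*-\hat r|\le\Delta+1$.*

**Findings:** When $D/N$ is bounded, $\lambda=O(D^{1-\alpha})$ tends to zero. Hence $r^*=\hat r+O(1)$, uniformly over all noise levels. The order of this error is optimal, because $r^*$ is an integer while $\hat r$ takes every positive value as $\sigma$ varies.

**Corollary 4.2 (Explicit laws).** *Fix $\sigma>0$ and let $D\to\infty$ with $D/N$ bounded.*

*(a) If $\beta>\alpha$, then*
$$r^*=\frac1{2\eta c_\alpha}\left(\frac{\Gamma(\kappa+\gamma)}{(2^\kappa-1)\Gamma(\kappa)}\cdot\frac D{\sigma^2}\right)^{\alpha/\beta}+O\big(1+D^{2\alpha/\beta-1}\big).$$

*(b) If $\beta=\alpha$, then*
$$r^*=\frac D\eta\,T\Big(\frac1{c_\alpha\sigma^2}\Big)+O\big(1+D^{2-\alpha}\big).$$

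*(c) If $\beta<\alpha$, then*
$$r^*=\frac D\eta\log\frac{\Gamma(\kappa+\gamma)\,D^{1-\beta/\alpha}}{\Gamma(\kappa+1)\,c_\alpha^\gamma\sigma^2}+O\big(D^{\beta/\alpha}+D^{2-\alpha}\big).$$

**Findings:** Part (a) implies Theorem 4.4 of [8]. For $\beta\ge2\alpha$, the pure power law is already correct to $O(1)$ steps. The exponent $\alpha/\beta$ does not extend to $\beta<\alpha$. Every observed unit in the model is fitted at rate at least $\eta/D$, so beyond time $D/\eta$ a stronger signal delays stopping only logarithmically.

### 4.2 Joint Scaling of Data, Model Size and Noise

**Theorem 4.3 (Stopping time in every joint limit).** *Let $D$, $N$ and $D/\sigma^2$ tend to infinity, with no other relation among them.*

*(a) If $\min(\lambda,\rho)\to0$, then $\Psi(z_{r^*})\sim\omega$ and $r^*\sim\frac D\eta T(\omega)$.*

*(b) If $\lambda\to\infty$ and $\rho\to\rho_0\in(0,\infty)$, then $r^*\sim h^{-1}(\rho_0)/(\eta p_N)$.*

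*(c) If $(\lambda,\rho)\to(\lambda_0,\rho_0)\in(0,\infty)^2$, then every limit point of $z_{r^*}$ lies in $(0,1)$ and minimizes*
$$F(z)=\int_z^{1/2}\big(A_{\lambda_0}(s)-\rho_0B_{\lambda_0}(s)\big)\frac{ds}s$$
*over that interval.*

*(d) Suppose that $\rho\to\infty$, $\liminf\lambda>0$, and $\ell:=(\log\rho)/\lambda\to\ell_0\in[0,\infty]$. Then*
$$r^*\sim\begin{cases}\dfrac D\eta\log\dfrac2{1+\sqrt{1-4\ell}},&\ell_0<1/4,\\[3mm] \dfrac D\eta\log\rho,&\ell_0>1/4.\end{cases}$$
*For $\ell_0=0$ this reads $r^*\sim(\log\rho)/(\eta p_N)$. For $\ell_0=1/4$, every subsequence has a further subsequence on which either $r^*\sim\frac D\eta\log2$ or $r^*\sim\frac D\eta\log\rho$.*

**Findings:** Every such sequence of problems has a subsequence in one of the four cases. At fixed noise, part (a) shows that the leading terms in Corollary 4.2 hold whenever $N/D^{1/\max(\alpha,\beta)}\to\infty$. The growth of $r^*$ at fixed TPP is therefore due, to leading order, to the growth of the dataset alone.

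Appendix A contains the proofs for this section and the next.

## 5 Additional Analyses

Section 5.1 locates the model size at which the optimal count starts to fall. Section 5.2 shows that the count can jump, and Section 5.3 gives the transfer rule.

### 5.1 The Crossover in Model Size

**Theorem 5.1 (Sharp crossover).** *Let $\beta>\alpha$ and fix $\sigma>0$. The equation $h(x)=e^x-1$ has a unique positive solution $x_\circ$. Put*
$$N_\circ=\Big(\frac D{\sigma^2h(x_\circ)}\Big)^{1/\beta}.$$
*For every $\delta\in(0,1)$ and all sufficiently large $D$,*
$$\begin{aligned}r^*(D,N+1)&\ge r^*(D,N)&&\text{for all }1\le N\le(1-\delta)N_\circ,\\ r^*(D,N+1)&\le r^*(D,N)&&\text{for all }N\ge(1+\delta)N_\circ.\end{aligned}$$
*Moreover, $D^{-\alpha/\beta}\,r^*(D,\lfloor\nu N_\circ\rfloor)$ converges to a function of $\nu$ that is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$.*

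**Findings:** For large $D$, this lowers the threshold in Theorem 4.3 of [8] from order $D^{1/(\beta-\alpha)}$ to order $D^{1/\beta}$. The last statement shows that neither the exponent nor the constant can be lowered further. Below $N_\circ$, a larger model prefers more repetition even on the same data.

### 5.2 A Discontinuous Transition

**Theorem 5.2 (Jump of the stopping time).**

*(a) Let $\beta<\alpha$ and fix $\sigma>0$. There are integers $N_D\sim\big(c_\alpha D/(4(1-\gamma)\log D)\big)^{1/\alpha}$ such that, as $D\to\infty$,*
$$r^*(D,N_D)\sim\frac D\eta\log2,\qquad r^*(D,N_D+1)\sim\frac D\eta(1-\gamma)\log D .$$

*(b) For any $\alpha,\beta>1$, let $N\to\infty$ and $\lambda\to\infty$. There are noise levels $\sigma_-<\sigma_+$ with $\sigma_+/\sigma_-\to1$ and $\log(DN^{-\beta}/\sigma_\pm^2)\sim\lambda/4$ such that $r^*\sim\frac D\eta\log2$ at $\sigma_+$, while $r^*\sim\frac{D\lambda}{4\eta}$ at $\sigma_-$.*

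**Findings:** Equation (6) in the appendix explains the jump. The logarithm of the cost-to-benefit ratio of one more pass is about $\lambda z(1-z)+\log(1/z)-\log\rho$, where $z=z_r$. The first term peaks at $z=1/2$ with height $\lambda/4$. Once $\log\rho$ exceeds this height, the early minimum of the risk disappears. The optimum then moves to the much later time at which units seen only once are overfitted.

### 5.3 Transfer from a Proxy Model

**Corollary 5.3 (Transfer rule).** *Fix $\sigma,\delta>0$. Consider a proxy $(D,N)$ and a target $(D',N')$, both of bounded TPP, with $D\to\infty$ and $D'\ge(1+\delta)D$. Let $z^*=(1-\eta/D)^{r^*(D,N)}$. Then*
$$r^*(D',N')\sim\frac{D'}\eta\,T\Big((D'/D)^{1-\gamma}\,\Psi(z^*)\Big).$$
*For large $D$, the risk of the target is strictly decreasing on $\{0,\dots,r^*(D,N)\}$.*

**Findings:** The rule requires the two exponents but not the noise level, and the two models may have different TPP. The second statement proves, within the model, the safe transfer that [8] observed in experiments.

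## 6 Conclusion and Future Directions

We determined the optimal repetition count in the model of [8] up to an additive constant at fixed TPP, for all exponents and noise levels. We also described its joint limits, which reveal a peak in model size for $\beta>\alpha$ and a jump for $\beta<\alpha$.

The additive bound requires $\lambda\le1$. For smaller models our results are asymptotic, and the jump is located only to leading order. All statements concern the expected risk of full-batch training on one domain. It remains open whether the jump survives stochastic gradients and mixing with fresh data, and whether the transfer rule is accurate for language models.

## Appendix A Proofs

Constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta,\eta$ and on quantities explicitly held fixed. At time $r$ we write
$$z=z_r,\qquad t=-\log z,\qquad \tau=\tau_r=D(1-z_r),\qquad w_k=p_k\tau,\qquad x=w_N=\lambda(1-z).$$
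We have $\tau_{j+1}-\tau_j=\eta z_j$. For integers $r\ge1$,
$$\eta rz_r\le\tau_r\le\eta r,\qquad \tau_r\asymp\min(r,D),\qquad r=t\,\big(D/\eta+O(1)\big).$$

### A.1 The Benefit and Cost of One More Pass

Let $\phi_k(j)=\mathbb E\,a_{1+M'}^j$ with $M'\sim\mathrm{Bin}(D-1,p_k)$. Size-biasing gives $\mathbb E[M_ka_{M_k}^j]=Dp_k\phi_k(j)$. We apply to (1) the identities
$$a^{2r}-a^{2r+2}=(1-a)(a^{2r}+a^{2r+1}),\qquad (1-a^{r+1})^2-(1-a^r)^2=(1-a)^2\Big(2\sum_{j=r}^{2r-1}a^j+a^{2r}\Big).$$
The result is
$$\mathcal R(r+1)-\mathcal R(r)=\frac\eta D\big(V(r)-S(r)\big),\tag{2}$$
where $S=\sum_{k\le N}S_k$, $V=\sum_{k\le N}V_k$, and
$$S_k(r)=k^{-\beta}Dp_k\,\frac{\phi_k(2r)+\phi_k(2r+1)}2,\qquad V_k(r)=\sigma^2\eta p_k^2\Big(\sum_{j=r}^{2r-1}\phi_k(j)+\frac{\phi_k(2r)}2\Big).$$
The function $\phi_k$ is decreasing and $\phi_k(1)\ge1-\eta$, so
$$V(0)/S(0)\le C\,V(1)/S(1).\tag{3}$$

We compare $S_k$ and $V_k$ with their Poisson counterparts
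$$\bar S_k=k^{-\beta}Dp_k\,z^2e^{-(1+z)w_k},\qquad \bar V_k=\sigma^2p_k\big(e^{-w_k}-e^{-(1+z)w_k}\big).$$

**Lemma A.1 (One unit).** *For all $r,k\ge1$, both $S_k/\bar S_k$ and $V_k/\bar V_k$ lie between*
$$\exp\big(-C(1/\tau+p_k^2\tau)\big)\qquad\text{and}\qquad\exp\big(C(1/\tau+p_k)\big).$$
*In particular, each ratio is at most $C$. Its logarithm and its distance from $1$ are both $O\big((1+w_k^2)/\tau\big)$.*

*Proof.* Write $p=p_k\le c_\alpha<1$. The function $f(m)=\log a_m-m\log a_1$ vanishes at $0$ and $1$, and $-C/D^2\le f''\le0$ on $[0,D]$. Hence
$$-Cm(m-1)/D^2\le f(m)\le0\qquad(1\le m\le D).$$
Since $a_m^j=z_j^me^{jf(m)}$, tilting the binomial distribution gives
$$\phi_k(j)=z_j\,(1-p\tau_j/D)^{D-1}\;\mathbb E\,e^{jf(1+\tilde M)},\qquad \tilde M\sim\mathrm{Bin}\Big(D-1,\frac{pz_j}{1-p+pz_j}\Big).$$
The tilted success probability is at most $Cpz_j$. By Jensen's inequality and $\eta jz_j\le\tau_j\le D$,
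$$1\ge\mathbb E\,e^{jf(1+\tilde M)}\ge e^{-Cj(pz_j/D+p^2z_j^2)}\ge e^{-C(p+p^2\tau_j)}.$$
Also $e^{-p\tau_j-Cp^2\tau_j}\le(1-p\tau_j/D)^{D-1}\le e^{-p\tau_j+p}$. Therefore
$$e^{-C(p+p^2\tau_j)}\le\frac{\phi_k(j)}{z_je^{-p\tau_j}}\le e^p.\tag{4}$$

We use (4) for $r\le j\le2r+1$, where $\tau_j\le3\tau$. Note that $2p\le1/\tau+p^2\tau$ and $1/D\le1/\tau$. The bounds for $S_k$ now follow from
$$z_{2r}=z^2,\qquad \tau_{2r}=(1+z)\tau,\qquad z_{2r+1}=z^2(1-\eta/D),\qquad 0\le\tau_{2r+1}-\tau_{2r}\le1 .$$

For $V_k$, the identity $\tau_{j+1}-\tau_j=\eta z_j$ gives
$$1\le\frac{\eta pz_je^{-p\tau_j}}{e^{-p\tau_j}-e^{-p\tau_{j+1}}}\le e^p .$$
Summed over $r\le j<2r$, the denominators telescope to $e^{-w_k}-e^{-(1+z)w_k}$. The remaining term $\phi_k(2r)/2$ is at most $\frac1{2r}\sum_{j=r}^{2r-1}\phi_k(j)$, and $1/r\le1/\tau$. This proves the bounds for $V_k$. The final claims follow because $1/\tau+p\le1/\eta+1$. ∎

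**Lemma A.2 (Bounded $x$).** *Fix $X>0$. For $r\ge1$ with $x\le X$, put $\varepsilon_r=1/\tau+x/N$. Then $\varepsilon_r=O(\tau^{-1/\alpha})$ and*
$$V(r)=\frac{\sigma^2Np_N}\alpha\,A_\lambda(z)\,e^{O(\varepsilon_r)},\qquad S(r)=\frac{\sigma^2Np_N}\alpha\,\rho B_\lambda(z)\,e^{O(\varepsilon_r)}.$$
*Consequently,*
$$\log\frac{V(r)}{S(r)}=\log\frac{H_\lambda(z)}\rho+O(\varepsilon_r).\tag{5}$$

*Proof.* Let $K=(c_\alpha\tau)^{1/\alpha}=Nx^{1/\alpha}\ge c$, so that $w_k=(k/K)^{-\alpha}$. The bound on $\varepsilon_r$ follows from $x/N=x^{1+1/\alpha}/K$. Define
$$G_{q,b}(\xi)=\xi^{-\alpha q}\exp(-b\xi^{-\alpha}),\qquad 1\le b\le2 .$$
Up to factors independent of $k$, $\bar S_k$ equals $G_{1+\gamma,\,1+z}(k/K)$ and $\bar V_k$ equals $\int_1^{1+z}G_{2,b}(k/K)\,db$.

Take $q\in\{1+\gamma,\,2,\,3+\gamma,\,4\}$ and write $G=G_{q,b}$. All derivatives of $G$ vanish at $0$, and $|G^{(j)}(\xi)|\le C_j\min(1,\xi^{-\alpha q-j})$ uniformly in $b$. Apply the Euler–Maclaurin formula of order $n=\lceil\alpha\rceil$ on $[0,N]$. The boundary terms at $0$ vanish. Those at $N$ are multiples of $K^{-j}G^{(j)}(N/K)=O(x^qN^{-j})$. The remainder is $O\big(K^{1-n}\int_0^\infty|G^{(n)}|\big)$. Thus
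$$\sum_{k\le N}G(k/K)=K\int_0^{N/K}G+O(x^q+K^{1-n})=K\Big(\int_0^{N/K}G+O(\varepsilon_r)\Big).$$
The last step uses $K^{-n}\le C/\tau$, together with $x^q/K=x^{q-1/\alpha}/N$ and $q-1/\alpha>1$. Since $N/K\ge X^{-1/\alpha}$, the integral lies between two positive constants.

By Lemma A.1, replacing the barred terms by the true ones changes each summand by a relative amount $O((1+w_k^2)/\tau)$. Multiplication by $w_k^2$ raises $q$ by $2$, so the total relative change is $O(1/\tau)$. Treating $k$ as a real variable, we conclude that
$$V=\big(1+O(\varepsilon_r)\big)\int_0^N\bar V_k\,dk,\qquad S=\big(1+O(\varepsilon_r)\big)\int_0^N\bar S_k\,dk .$$
The substitution $y=(N/k)^\alpha$ turns these integrals into the stated main terms.

To pass to exponential form, we need both factors $1+O(\varepsilon_r)$ to be bounded away from zero. This is clear when $\tau$ exceeds a large constant. Otherwise $K\asymp1$, and by Lemma A.1 the term $k=1$ alone is at least a constant multiple of the integral. ∎

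**Lemma A.3 (Large $x$).** *For $r\ge1$ with $x\ge1$, both*
$$\frac{V(r)}{(1+N/x)\,\sigma^2p_N\,e^{-x}(1-e^{-zx})}\qquad\text{and}\qquad\frac{S(r)}{(1+N/x)\,\sigma^2p_N\,\rho z^2e^{-(1+z)x}}$$
*lie in $[c\,e^{-Cp_Nx},\,C]$. Consequently,*
$$\log\frac{V(r)}{S(r)}=zx+t-\log\rho+O(1+\log x+p_Nx).\tag{6}$$

*Proof.* The two denominators are $(1+N/x)\bar V_N$ and $(1+N/x)\bar S_N$. For $k\le N$, let $y=(N/k)^\alpha\ge1+(N-k)/N$. Since $1-e^{-zxy}\le y(1-e^{-zx})$, both $\bar V_k/\bar V_N$ and $\bar S_k/\bar S_N$ are at most
$$y^{2+\gamma}e^{-x(y-1)}\le Ce^{-x(N-k)/(2N)} .$$
Summing over $k$ and using Lemma A.1 gives the upper bounds.

For the lower bounds, keep the indices with $N-k\le N/(2x)$. There are at least $(1+N/x)/3$ of them, and each has $y\le1+C/x$. Hence $\bar V_k\ge c\bar V_N$, $\bar S_k\ge c\bar S_N$ and $p_k^2\tau\le Cp_Nx$, and Lemma A.1 applies.

Finally, (6) follows because $(1-e^{-zx})/z$ lies in $[1-e^{-x},\,x]$. ∎

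We next record the properties of the limiting functions. A change of variables gives
$$H_\lambda(z)=\frac{x^\gamma}z\,\Phi(x,z),\qquad \Phi(x,z)=\frac{\int_x^\infty w^{\kappa-1}e^{-w}\,\frac{1-e^{-zw}}z\,dw}{\int_x^\infty w^{\kappa+\gamma-1}e^{-(1+z)w}\,dw}.\tag{7}$$
The function $\Phi$ extends to a continuous positive function on $[0,\infty)\times[0,1]$. For fixed $D,N,\sigma$, equations (5) and (7) show that $V/S\to\infty$ as $r\to\infty$, so $r^*$ exists.

Direct evaluation gives $\Psi(z)=(1-z)^\gamma\Phi(0,z)/z$ and $h(x)=x^\gamma\Phi(x,1)$. Both integrands in (7) are bounded on $[0,1]$, so
$$H_\lambda(z)=\lambda^\gamma\,\Psi(z)\,e^{O(x)}\qquad(x\le1).\tag{8}$$

**Lemma A.4 (Monotonicity).** *For $\lambda\le1$,*
$$-z\,\partial_z\log H_\lambda(z)\ge\frac c{1-z}.$$
*The maps $t\mapsto\Psi(e^{-t})$ and $h$ are increasing bijections of $(0,\infty)$, and*
$$|T(\omega)-T(\omega')|+\Big|\log\frac{T(\omega)}{T(\omega')}\Big|\le C\Big|\log\frac\omega{\omega'}\Big|.\tag{9}$$

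*Proof.* Let $\mu_q(w)=-wQ_q'(w)/Q_q(w)$. This is the mean of a Gamma variable of shape $q$ and rate $1$, conditioned to exceed $w$. We use three facts.

- $\mu_q(w)$ is continuous on $w\ge0$ and strictly increasing in both $w$ and $q$.
- $\mu_q(w)/w$ is decreasing in $w$, because the Laplace transform $Q_q$ is log-convex.
- $w\le\mu_\kappa(w)\le w+1$. Indeed, the overshoot has density proportional to $(w+s)^{\kappa-1}e^{-s}$, a decreasing reweighting of the exponential density.

Put $w=\lambda(1-z^2)$ and factor
$$H_\lambda(z)=\frac{Q_\kappa(w)}{Q_{\kappa+\gamma}(w)}\cdot\frac{e^{I(z)}-1}{z^2},\qquad I(z)=\int_1^{1+z}\mu_\kappa\big(\lambda(1-z)s\big)\frac{ds}s .$$
The first fact gives $I'\le\mu_\kappa(w)/(1+z)$, and the second gives $I\ge z\mu_\kappa(w)/(1+z)$. Hence $zI'\le I$. The third gives $I\le\lambda z(1-z)+\log2<1$, so $zI'/(1-e^{-I})<1.6$. Since $\mu_{\kappa+\gamma}-\mu_\kappa\ge c$ on $[0,1]$,
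$$-z\,\partial_z\log H_\lambda=\frac{2z^2}{1-z^2}\big(\mu_{\kappa+\gamma}(w)-\mu_\kappa(w)\big)+2-\frac{zI'}{1-e^{-I}}\ \ge\ \frac{2cz^2}{1-z^2}+0.4 .$$
This proves the first claim.

For $\Psi$, concavity gives $(1+z)^\kappa-1\ge\kappa z(1+z)^{\kappa-1}$. Therefore
$$-z\,\partial_z\log\Psi\ge\frac{2\gamma z^2}{1-z^2}+1\ge c\max(1,1/t).$$
Integrating in $t$ proves bijectivity and (9).

Finally,
$$h(x)=\frac{Q_\kappa(2x)}{Q_{\kappa+\gamma}(2x)}\Big(\exp\int_1^2\mu_\kappa(xs)\frac{ds}s-1\Big).$$
Both factors are strictly increasing, and the second is at least $e^x-1$. Also $h(x)=x^\gamma\Phi(x,1)\to0$ as $x\to0$. ∎

### A.2 Proof of Theorem 4.1

For real $s>0$, let $\psi(s)=\log(H_\lambda(z_s)/\rho)$. Lemma A.4 gives $\psi'(s)\ge c/\tau_s$. By (7), $\psi$ tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$. It therefore has a unique zero $\hat r$.

Since $x\le\lambda\le1$, Lemma A.2 applies at every $r\ge1$ with $X=1$. It gives
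$$\Big|\log\frac{V(r)}{S(r)}-\psi(r)\Big|\le C_1\varepsilon_r,\qquad \varepsilon_r\le\frac1\eta+1,\qquad \tau_r\varepsilon_r\le1+\frac{\lambda D}N .$$
None of these constants depends on $\sigma$.

Suppose $r>\hat r$. As $\tau_s$ is increasing, $\psi(r)\ge c(r-\hat r)/\tau_r$. This exceeds $C_1\varepsilon_r$ once $r-\hat r\ge C(1+\lambda D/N)$, and then $V(r)>S(r)$.

Suppose $1\le r<\hat r$. The derivative of $\tau_s$ is at most $C_2=\eta/(1-\eta)$, so
$$-\psi(r)\ge\int_r^{\hat r}\frac{c\,ds}{\tau_r+C_2(s-r)}=\frac c{C_2}\log\Big(1+\frac{C_2(\hat r-r)}{\tau_r}\Big).$$
Because $\varepsilon_r$ is bounded, the right side exceeds $C_1\varepsilon_r$ once $\hat r-r\ge C\tau_r\varepsilon_r$. This holds when $\hat r-r\ge C(1+\lambda D/N)$, and then $V(r)<S(r)$.

For $r=0$, (3) and $\varepsilon_1\ge1$ give $\log(V(0)/S(0))\le\psi(1)+C\varepsilon_1$. The argument for $r=1$ then applies with a larger constant. The theorem follows from (2). ∎

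### A.3 Proof of Corollary 4.2

We have $\lambda=O(D^{1-\alpha})$, so $r^*=\hat r+O(1)$. Let $\hat t=-\log z_{\hat r}$ and $\hat x=\lambda(1-z_{\hat r})\le\lambda\min(1,\hat t)$. By (8) and (9),
$$\hat t=T(\omega)+O(\lambda),\qquad \hat t=T(\omega)\big(1+O(\hat x)\big).$$
Expanding $\Psi$ at $z=1$ and at $z=0$ gives
$$T(\omega)=\frac12\Big(\frac{\Gamma(\kappa+\gamma)\,\omega}{(2^\kappa-1)\Gamma(\kappa)}\Big)^{1/\gamma}+O(\omega^{2/\gamma})\qquad(\omega\to0),$$
$$T(\omega)=\log\frac{\Gamma(\kappa+\gamma)\,\omega}{\Gamma(\kappa+1)}+O(1/\omega)\qquad(\omega\to\infty).$$

If $\beta>\alpha$, then $\omega\to0$, and the multiplicative estimate gives $\hat t=T(\omega)+O(\omega^{2/\gamma})$. If $\beta=\alpha$, then $\omega=1/(c_\alpha\sigma^2)$. If $\beta<\alpha$, then $\omega\to\infty$. In the last two cases we use the additive estimate. Substituting into $\hat r=\hat t\,(D/\eta+O(1))$, with $\omega\asymp D^{1-\gamma}$, gives the three formulas. ∎

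### A.4 Proof of Theorem 4.3

Stars denote values at time $r^*$. It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We may therefore assume that $\lambda,\rho,x^*,z^*$ all converge in $[0,\infty]$. Recall that $r^*\sim Dt^*/\eta$.

**Step 1: the balance condition.** For bounded $r\ge1$, (5) and (7) give $V/S\le Cx^\gamma/\rho\le C\sigma^2/D\to0$. By (3), the ratio also tends to zero at $r=0$. Hence $r^*\to\infty$ and $\tau^*\to\infty$.

Optimality gives $V(r^*)\ge S(r^*)$ and $V(r^*-1)<S(r^*-1)$. Between these two times, $z$ and $x$ change by factors $1+o(1)$, while $zx$ and $t$ change by $o(1)$. Applying (5) and (7), or (6), at both times yields
$$(x^*)^\gamma\,\Phi(x^*,z^*)/z^*\sim\rho\qquad\text{if }x^*\text{ is bounded},\tag{10}$$
$$z^*x^*+t^*=\log\rho+o(x^*)\qquad\text{if }x^*\to\infty.\tag{11}$$

**Step 2: excluding a late minimum.** We claim that if $\lambda\to\infty$ and $\log\rho\le(1/4-\delta)\lambda$ for a fixed $\delta>0$, then eventually $z^*>1/2$.

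Fix $1/2<z''<z'<1$ such that $z(1-z)\ge1/4-\delta/2$ on $[1/2,z']$. By (6), eventually $V(r)\ge2S(r)$ whenever $z_r\in[1/2,z']$. At least $cD$ integers $r$ have $z_r\in[z'',z']$. With $U=D(1+N/\lambda)\sigma^2p_N$, Lemma A.3 gives
$$\sum_{r:\,1/2<z_r\le z'}\big(V(r)-S(r)\big)\ge Ue^{-\lambda(1-z'')-o(\lambda)}.$$
Since $\sum_rz_r^2\le CD$, the same lemma gives
$$\sum_{r:\,z_r\le1/2}S(r)\le CU\rho\,e^{-3\lambda/4}\le CUe^{-\lambda/2}.$$
The first sum dominates because $1-z''<1/2$. By (2), every time with $z_r\le1/2$ has larger risk than the first time with $z_r\le z'$. This proves the claim.

As a consequence, $x^*$ is bounded whenever $\lambda$ or $\rho$ is bounded. For bounded $\lambda$ this is immediate. If $\rho$ were bounded and $x^*\to\infty$, the claim and (11) would give $x^*/2\le C+o(x^*)$, which is impossible.

**Step 3: the four cases.**

(a) By (10), $x^*\le\min(\lambda,C\rho^{1/\gamma})\to0$. Then (7), (8) and (10) give $\Psi(z^*)\sim\omega$, and (9) gives $t^*\sim T(\omega)$.

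(b) Since $x^*$ is bounded and $\lambda\to\infty$, we have $z^*\to1$. Equation (10) becomes $h(x^*)\to\rho_0$. It remains to note that $x^*\sim\lambda t^*\sim\eta p_Nr^*$.

(c) By (10), the limit $\bar z$ of $z^*$ lies in $(0,1)$. Given $z'\in(0,1)$, choose $r$ with $z_r\to z'$. Summing (2) between $r^*$ and $r$, and applying Lemma A.2, gives a Riemann sum:
$$0\le\frac\alpha{\sigma^2Np_N}\big(\mathcal R(r)-\mathcal R(r^*)\big)\longrightarrow F(z')-F(\bar z).$$

(d) Suppose first that $x^*$ is bounded. Then (10) forces $z^*\to0$, so $x^*\sim\lambda\asymp1$. Hence $\ell_0=\infty$ and $t^*=\log\rho+O(1)$, as required.

Now suppose that $x^*\to\infty$, so that $\lambda\to\infty$. If $\ell_0<1/4$, Step 2 gives $z^*>1/2$, and (11) gives $z^*(1-z^*)\sim\ell$. For $z>1/2$ we have $t=L(z(1-z))$, where
$$L(u)=\log\frac2{1+\sqrt{1-4u}} .$$
This function is continuous and positive on $(0,1/4]$, and $L(u)\sim u$ as $u\to0$. Thus $t^*\sim L(\ell)$.

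If $\ell_0\ge1/4$, then $x^*\le\lambda=O(\log\rho)$. When $z^*\to0$, (11) gives $t^*\sim\log\rho$. When $z^*\to\bar z>0$, dividing (11) by $\lambda$ gives $\bar z(1-\bar z)=\ell_0$. This forces $\ell_0=1/4$ and $t^*\to\log2$. ∎

### A.5 Proof of Theorem 5.1

**Step 1: the limiting profile.** Let $W$ have density proportional to $w^{\kappa+\gamma-1}e^{-2w}$, and let $g(w)=(e^w-1)w^{-\gamma}$. By (7), $\Phi(x,1)=\mathbb E[g(W)\mid W>x]$.

The function $wg'(w)/g(w)=w/(1-e^{-w})-\gamma$ increases from $1-\gamma<0$ to $\infty$. So $g$ strictly decreases up to some point $\bar w$ and strictly increases afterwards. Define
$$J(x)=\mathbb E\big[(g(W)-g(x))\mathbf 1_{\{W>x\}}\big],\qquad\text{so that}\qquad J'(x)=-g'(x)\,\mathbb P(W>x).$$
Then $J$ strictly increases from $-\infty$ on $(0,\bar w)$ and is positive on $[\bar w,\infty)$. It has a unique zero $x_\circ$. Both $h(x)-(e^x-1)$ and $\partial_x\Phi(x,1)$ have the sign of $\Phi(x,1)-g(x)$, which is the sign of $J(x)$.

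For $N=\lfloor\nu N_\circ\rfloor$ we have $\rho\to\nu^{-\beta}h(x_\circ)$ and $\lambda=(\rho/\omega)^{1/\gamma}\to\infty$. Theorem 4.3(b) gives
$$r^*\sim\frac1{\eta c_\alpha}\Big(\frac D{\sigma^2\,\Phi(x_\nu,1)}\Big)^{1/\gamma},\qquad x_\nu=h^{-1}\big(\nu^{-\beta}h(x_\circ)\big).$$
Since $x_\nu$ is strictly decreasing and equals $x_\circ$ at $\nu=1$, the last statement of the theorem follows.

**Step 2: consecutive model sizes.** Let $r_0=r^*(D,N)$ and $r_1=r^*(D,N+1)$. The risk at size $N+1$ minus the risk at size $N$ has increments $\frac\eta D(V_{N+1}-S_{N+1})$. If $r_0\ne r_1$, this difference is strictly smaller at $r_1$ than at $r_0$, because both times are earliest minimizers. Hence:

- If $r_1>r_0$, then $V_{N+1}(r)<S_{N+1}(r)$ for some $r\in[r_0,r_1)$.
- If $r_1<r_0$, then $V_{N+1}(r)>S_{N+1}(r)$ for some $r\in[r_1,r_0)$.

By Lemma A.1,
$$\log\frac{V_k}{S_k}=\log\frac{e^{zw_k}-1}{z^2}-\log\frac{Dk^{-\beta}}{\sigma^2}+O(1/\tau+p_kw_k).\tag{12}$$

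Suppose that one of the two monotonicity statements fails along a sequence with $D\to\infty$. After passing to a subsequence, one of the following cases holds.

*Case 1: $\rho\to\rho_0<\infty$.* Then $N\to\infty$, and Theorem 4.3(a) or (b) gives $r_0\sim r_1\asymp D^{1/\gamma}$. Uniformly between these times, $z\to1$ and $x\asymp\rho^{1/\gamma}$, and (12) gives $V_{N+1}/S_{N+1}\sim(e^x-1)/\rho$.

If $\rho_0=0$, this ratio tends to infinity because $\gamma>1$. Otherwise it tends to $(e^{\bar x}-1)/h(\bar x)$, where $\bar x=h^{-1}(\rho_0)$. By Step 1, the limit is above $1$ when $N\ge(1+\delta)N_\circ$ and below $1$ when $N\le(1-\delta)N_\circ$. Either way it contradicts the relevant implication above.

In the remaining cases $\rho\to\infty$. Then $N=o(N_\circ)$, so the assumed failure is $r_1<r_0$.

*Case 2: $\rho\to\infty$ and $N\to\infty$.* Since $\lambda=(\rho/\omega)^{1/\gamma}$ and $\omega\to0$, we have $\ell\to0$. Theorem 4.3(d) gives $r_0\sim r_1\sim(\log\rho)/(\eta p_N)$. Uniformly between these times, $z\to1$ and $w_{N+1}\to\infty$. For $k\le N+1$, the error in (12) is then $O(p_kw_k)$.

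Some $r\in[r_1,r_0)$ has $V_{N+1}>S_{N+1}$. The main term of (12) increases with time while $z>1/2$, because $zw_k=Dp_kz(1-z)$. So at time $r_0-1$, the main term for unit $N+1$ is at least $-Cp_{N+1}w_{N+1}$.

Work at time $r_0-1$, and write $w=w_{N+1}$ and $y=p_k/p_{N+1}$ for $k\le N$. We have
$$\frac{e^{zwy}-1}{e^{zw}-1}\ge e^{(y-1)zw},\qquad \frac y{y-1}\le\frac{N+1}{N+1-k}\le k+1 .$$
Hence (12) gives
$$\log\frac{V_k}{S_k}\ge(y-1)zw-\gamma\log y-Cp_kyw\ge(y-1)\big(zw-\gamma-Ck^{1-\alpha}w\big).$$
For a sufficiently large fixed $k_0$, the right side is eventually at least $(y-1)w/2$ for all $k_0\le k\le N$. Thus $V_k>S_k$ for these $k$, and $V_{k_0}/S_{k_0}\to\infty$.

For $k<k_0$, stochastic ordering of binomials gives $\phi_k\le\phi_{k_0}$, so $S_k\le CS_{k_0}$. Summing over $k$ yields $V(r_0-1)>S(r_0-1)$, which contradicts the optimality of $r_0$.

*Case 3: $N$ is constant.* By Hoeffding's inequality, $(1+M')/D$ is within $D^{-1/4}$ of $p_k$ except with probability $2e^{-c\sqrt D}$. Hence $\phi_k(j)\asymp(1-\eta p_k)^j$ for $j\le3D^{1/4}$. With $b=1-\eta p_N$, it follows that
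$$V(r)\asymp b^r,\qquad S(r)\asymp Db^{2r}\qquad(0\le r\le D^{1/4}).$$
On this range the risk decreases until time $\log D/\log(1/b)-C$. From time $\log D/\log(1/b)+C$ on we have $V\ge2S$, and the first such step raises the risk by at least $cD^{-2}$.

After time $\lfloor D^{1/4}\rfloor$, the risk can fall by at most the middle sum in (1) at that time, since the last sum is non-decreasing. The middle sum is $O(e^{-cD^{1/4}})$, because $\mathbb E\,a_{M_k}^j\le\mathbb E\,z_j^{M_k}\le e^{-p_k\tau_j}$. Therefore
$$r^*(D,N)=\frac{\log D}{-\log(1-\eta p_N)}+O(1).$$
The coefficient of $\log D$ is strictly increasing in $N$, which contradicts $r_1<r_0$. ∎

### A.6 Proof of Theorem 5.2

(a) Let $\bar N=\big(c_\alpha D/(4(1-\gamma)\log D)\big)^{1/\alpha}$. If $N/\bar N\to\nu\in(0,\infty)$, then
$$\lambda\sim4(1-\gamma)\nu^{-\alpha}\log D,\qquad \log\rho=\log\omega+\gamma\log\lambda\sim(1-\gamma)\log D,$$
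so $\ell\to\nu^\alpha/4$. By Theorem 4.3(d), $\eta r^*/D$ has a limit below $\log2$ when $\nu<1$, and tends to infinity when $\nu>1$.

Let $N_D$ be the largest $N\le2\bar N$ with $\eta r^*(D,N)/D\le1$. The case $\nu<1$ shows that $N_D$ exists for large $D$ and that $\liminf N_D/\bar N\ge1$. The case $\nu>1$ excludes limit points of $N_D/\bar N$ above $1$. Hence $N_D\sim\bar N$, and $\ell\to1/4$ at both $N_D$ and $N_D+1$.

Now apply the last statement of Theorem 4.3(d). At $N_D$, the bound $\eta r^*/D\le1$ selects the value $\log2$. At $N_D+1$, the bound $\eta r^*/D>1$ selects the value $\log\rho\sim(1-\gamma)\log D$.

(b) Consider the noise levels for which $\log\rho=i/D$, with integers $0\le i\le\lambda D$. They all satisfy $D/\sigma^2=\rho N^\beta\to\infty$. Let $i_D$ be the largest such $i$ with $\eta r^*/D\le1$. As in part (a), Theorem 4.3(d) shows that $i_D$ exists eventually and that $i_D/D\sim\lambda/4$.

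Let $\sigma_+$ and $\sigma_-$ correspond to $i_D$ and $i_D+1$. Their ratio is $e^{1/(2D)}$, and the same dichotomy gives the two stopping times. ∎

### A.7 Proof of Corollary 5.3

Theorem 4.3(a) applies to both models. For the proxy it gives $\Psi(z^*)\sim\omega$. For the target it gives $r^*(D',N')\sim\frac{D'}\eta T(\omega')$, where $\omega'=(D'/D)^{1-\gamma}\omega$. The formula follows from (9).

By Corollary 4.2, $r^*$ is asymptotic to a positive constant times $D^{\alpha/\beta}$, $D$ or $D\log D$, with the same constant for both models. Since $D'\ge(1+\delta)D$, the difference $r^*(D',N')-r^*(D,N)$ tends to infinity. By Theorem 4.1, the risk of the target is strictly decreasing up to time $r^*(D',N')-O(1)$. This range eventually includes $r^*(D,N)$. ∎
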